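\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\oW}{\overline{W}}

\title{Which Correlated Contents Should Be Cached First? Exact Rates for Uncoded Placement, Two Users, and Small Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A library of $N$ correlated files serving $K$ cache-aided users is considered. Every subset of files shares an independent subfile, whose size depends only on the number of files sharing it, called its \textit{level of commonness}. We ask in which order the levels should be cached. First, the optimal delivery rate under \textit{uncoded placement} is determined for all $N$, $K$, level sizes and cache capacities, by a binary delivery scheme in which repeated requests cost nothing. The optimal allocation is unimodal in the level at every corner point of the trade-off. For $K\geq N$, the levels enter the cache from the least common to the most common, and are completed in the opposite order. Then \textit{arbitrary placement} is considered. If level $N-\min\{N,K\}+1$ is nonempty, the cut-set bound is achieved for sufficiently small caches, and it cannot be achieved without caching that level. For two users, the entire trade-off is determined for every $N$, and coding across levels is shown to bring no gain.
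\end{abstract}

\section{Introduction}\label{intro}
In \textit{coded caching} \cite{MAN}, user caches are filled before the demands are known, in such a way that one transmission can later serve several requests. For independent files, the optimal delivery rate is known when users store plain bits of the library, which is called \textit{uncoded placement} \cite{WTP,YMA}. Without this restriction it is known within a factor of about two \cite{YMA2}, and exactly in some cases, including two users \cite{Tian} and small caches with at least as many users as files \cite{CFL}.

Yang and G\"und\"uz \cite{YG} model a correlated library by letting each subset of the $N$ files share a subfile. They show that, when both placement and delivery are uncoded, the subfiles with the highest level of commonness should be cached first. For their coded delivery scheme, the division of the cache among the levels is found numerically. Hassanzadeh et al.\ \cite{HTLE} observe that, for two files, their scheme is best served by storing private content before common content. They also treat three files and two users, with matching bounds for part of the range of cache capacities.

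The closest work is by Wan et al.\ \cite{WTJC,WTJC2}, who study libraries with a single level $l$. They give a lower bound under uncoded placement, and meet it when the $K$ demands are distinct, when $l\in\{1,2,N-1,N\}$, when each bit is cached by at most two or at least $K-1$ users, or when at most four files are requested. In the other cases their bounds are within a factor of two. The difficulty lies in repeated requests, which are unavoidable when $K>N$.

In this paper, we ask what replaces the priority rule of \cite{YG} when delivery is optimal: \textit{in which order should the $N$ levels be cached?} To our knowledge, this has not been studied for general $N$. An answer requires the exact marginal value of memory at every level, which constant-factor bounds do not provide.

We first construct a binary delivery scheme that meets the bound of \cite{WTJC} for every demand. This closes the remaining cases, and gives the optimal rate under uncoded placement for the full model of \cite{YG}. We then describe the optimal allocation. For $K\geq N$, the least common subfiles are the first to enter the cache and the last to be completed. When $K$ and $N/K$ are both large, the level with the highest priority is close to $1.793N/K$. Finally, we allow coded placement. Here the first bits of memory should go to level $N-\min\{N,K\}+1$, provided that it is nonempty. For two users, we find the optimal rate at all cache capacities.

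\textit{Notations:} We write $[i:j]=\{i,\dots,j\}$, which is empty if $i>j$, and $[j]=[1:j]$. We set $\binom{j}{i}=0$ unless $0\leq i\leq j$. Inclusions $\subset$ need not be strict.

\section{System Model}\label{sys}
We use the model of \cite{YG}. For each nonempty $\cS\subset[N]$, there is a subfile $\oW_{\cS}$ of $F_{|\cS|}\geq 0$ bits, called an $l$-subfile if $|\cS|=l$. All bits are independent and uniform. File $W_i$ consists of the subfiles with $i\in\cS$, and has $F=\sum_l\binom{N-1}{l-1}F_l$ bits. We define
\[
B_l\triangleq\binom{N}{l}\frac{F_l}{F},\qquad J\triangleq\min\{N,K\}.
\]

In the placement phase, user $k\in[K]$ stores a function $Z_k$ of the library of at most $MF$ bits, where $0\leq M\leq\sum_lB_l$. In the delivery phase, the demands $d_1,\dots,d_K\in[N]$ are revealed to everyone, and the server broadcasts a message $X$ of at most $RF$ bits. Rate $R$ is \textit{achievable} if, for every demand combination, each user $k$ recovers $W_{d_k}$ from $(X,Z_k)$ with error probability vanishing as $F\to\infty$, the ratios $F_l/F$ being fixed. We denote the infimum of achievable rates by $R^*(M)$. If each $Z_k$ must be a subset of the library bits, we denote it by $R_u^*(M)$.

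\section{Caching Scheme with Uncoded Placement}\label{s:uncoded}
The levels are cached and delivered separately. We first describe the scheme for one level, and then divide the cache among the levels.

\subsection{Caching and Delivery of $l$-subfiles}
\subsubsection{Placement Phase}
As in \cite{YG}, we apply the placement of \cite{MAN} to the subfiles. Fix $t\in[0:K]$, and let $m=K-t$. Each $l$-subfile is split into $\binom{K}{t}$ equal parts $\oW_{\cS,\cT}$, where $\cT\subset[K]$ and $|\cT|=m$. Part $\oW_{\cS,\cT}$ is cached by the users \textit{outside} $\cT$. This takes $B_lt/K$ of the cache capacity. Nothing is sent if $t=K$, so we assume $m\geq1$.

\subsubsection{Delivery Phase}
Suppose that $s$ distinct files are requested. Relabel the files and users so that these files are $W_1,\dots,W_s$, and $d_i=i$ for $i\in[s]$.

We describe binary sums of parts using the commutative ring
\[
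\mathbb{A}\triangleq\mathbb{F}_2[b_1,\dots,b_K]/(b_1^2,\dots,b_K^2),
\]
which has the basis $b_{\cT}=\prod_{k\in\cT}b_k$, $\cT\subset[K]$. Every linear form in $\mathbb{A}$ has square zero. Take a symbol $a_{\cS}$ for each $l$-subfile, and consider formal sums $f=\sum_{\cS}a_{\cS}f_{\cS}$ with $f_{\cS}\in\mathbb{A}$. We say that $f$ has degree $r$ if every $f_{\cS}$ is homogeneous of degree $r$. A formal sum of degree $m$ stands for a binary sum of parts, with $a_{\cS}b_{\cT}$ read as $\oW_{\cS,\cT}$.

For $i\in[s]$ and $\cA\subset[s]$, let
\[
\beta_i\triangleq\sum_{k:\,d_k=i}b_k,\qquad \beta_{\cA}\triangleq\prod_{i\in\cA}\beta_i .
\]
The products $\beta_{\cA}b_{\cU}$, with $\cA\subset[s]$ and $\cU\subset[s+1:K]$, span $\mathbb{A}$, since $b_i+\beta_i$ involves only $b_{s+1},\dots,b_K$.

Encoding has two steps. The first combines parts of one subfile. If $\cS\cap[s]=\{e_1<\dots<e_n\}$, $n\geq1$, and $\cV\subset[2:n]$, let
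\begin{equation}\label{inner}
y_{\cS,\cV}\triangleq a_{\cS}\,(\beta_{e_1}+\dots+\beta_{e_n})\prod_{v\in\cV}\beta_{e_v}.
\end{equation}
Note that $\cV$ lists \textit{positions} within $\cS\cap[s]$, so the same $\cV$ can be used for different subfiles. The second step combines these subfiles. For $\cQ\subset[N]$ with $|\cQ|=l-1$, $\cI\subset[s]\setminus\cQ$, and $\cV\subset[2:|\cQ\cap[s]|+1]$, let
\begin{equation}\label{outer}
x_{\cQ,\cI,\cV}\triangleq\beta_{\cI}\sum_{h\in[s]\setminus(\cQ\cup\cI)}y_{\cQ\cup\{h\},\cV}.
\end{equation}
The \textit{codewords} are the formal sums $x_{\cQ,\cI,\cV}\,b_{\cU}$ with $\cU\subset[s+1:K]$ and $|\cI|+|\cV|+|\cU|=m-1$. They have degree $m$. The server sends those for which
\begin{equation}\label{sent}
\cI\neq[s]\quad\text{and}\quad\min([s]\setminus\cI)\notin\cQ.
\end{equation}

\begin{exmp}
Let $N=3$, $K=4$ and $l=t=2$, with demands $(1,2,3,1)$. Write $\mathsf{A}_{\cT}$, $\mathsf{B}_{\cT}$, $\mathsf{C}_{\cT}$ for the parts of $\oW_{\{1,2\}}$, $\oW_{\{1,3\}}$, $\oW_{\{2,3\}}$, respectively. The server sends
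\begin{gather*}
\mathsf{A}_{12}\oplus\mathsf{A}_{24}\oplus\mathsf{C}_{23},\qquad \mathsf{A}_{13}\oplus\mathsf{A}_{23}\oplus\mathsf{A}_{34},\\
\mathsf{B}_{13}\oplus\mathsf{B}_{34}\oplus\mathsf{C}_{23},\qquad \mathsf{B}_{12}\oplus\mathsf{B}_{23}\oplus\mathsf{B}_{24},\\
\mathsf{A}_{14}\oplus\mathsf{A}_{24}\oplus\mathsf{C}_{24}\oplus\mathsf{C}_{34},\\
\mathsf{B}_{14}\oplus\mathsf{B}_{34}\oplus\mathsf{C}_{24}\oplus\mathsf{C}_{34},\\
\mathsf{C}_{12}\oplus\mathsf{C}_{13}\oplus\mathsf{C}_{24}\oplus\mathsf{C}_{34}.
\end{gather*}
User $4$ repeats the request of user $1$. It obtains $\mathsf{A}_{24},\mathsf{A}_{34},\mathsf{B}_{34},\mathsf{B}_{24}$ from the first four sums. In the next two, it faces the interference $\mathsf{C}_{24}\oplus\mathsf{C}_{34}$, which it learns from the last sum.
\end{exmp}

\begin{Lemma}\label{count}
The server sends $\sum_{j=1}^{s}\binom{N-j}{l-1}\binom{K-j}{t}$ codewords, and these determine all the codewords.
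\end{Lemma}
\begin{proof}
Fix $j=\min([s]\setminus\cI)$. Under \eqref{sent}, $\cQ$ is an $(l-1)$-subset of $[j+1:N]$. Let $n-1=|\cQ\cap[s]|$. The sets $\cI\setminus[j-1]$, $\cV$ and $\cU$ are chosen from ground sets of sizes $s-j-(n-1)$, $n-1$ and $K-s$, which add up to $K-j$. The only constraint is that they have $m-j$ elements in total. This leaves $\binom{K-j}{m-j}=\binom{K-j}{t}$ choices.

Now take a codeword that is not sent. If $\cI=[s]$, it is zero. Otherwise $j\in\cQ$. With $\cP=\cQ\setminus\{j\}$, we have
\begin{equation}\label{cancel}
\sum_{h\in[s]\setminus(\cP\cup\cI)}x_{\cP\cup\{h\},\cI,\cV}\,b_{\cU}=0,
\end{equation}
because each $y_{\cP\cup\{h,h'\},\cV}$ appears twice. The term $h=j$ is the given codeword, and all the other terms satisfy \eqref{sent}.
\end{proof}

Identity \eqref{cancel} is the cancellation used in \cite{YMA} to discard redundant messages, applied here to sets of files instead of sets of users.

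\begin{Lemma}\label{decode}
Each user $k$ recovers all the $l$-subfiles of $W_{d_k}$.
\end{Lemma}
\begin{proof}
Let $i=d_k$. Define a linear map $\partial$ on $\mathbb{A}$ by $\partial b_{\cT}=b_{\cT\setminus\{k\}}$ if $k\in\cT$, and $\partial b_{\cT}=0$ otherwise. We apply it to formal sums coefficientwise. In characteristic two, $\partial$ obeys the product rule. Moreover, $\partial\beta_i=1$, and $\partial\beta_h=0$ for $h\neq i$. If $f$ has degree $m$, then $f+b_k\partial f$ contains only parts cached by user $k$, so this user can compute $b_k\partial f$ from $f$.

Call a formal sum $f$ of degree $r$ \textit{available} if user $k$ can compute $b_kb_{\cU}f$ for every $\cU\subset[s+1:K]\setminus\{k\}$ with $|\cU|=m-1-r$. The available sums of a given degree are closed under addition. By Lemma~\ref{count}:
\begin{itemize}
\item[(i)] every $\partial x_{\cQ,\cI,\cV}$ is available, from the codewords $x_{\cQ,\cI,\cV}b_{\cU}$;
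\item[(ii)] if $k>s$, every $x_{\cQ,\cI,\cV}$ is available, from the codewords $x_{\cQ,\cI,\cV}b_{\cU\cup\{k\}}$.
\end{itemize}

Fix an $l$-subset $\cS\ni i$. A missing part of $\oW_{\cS}$ has the form $a_{\cS}b_kb_{\cT\setminus\{k\}}$. Expand $b_{\cT\setminus\{k\}}$ in products $\beta_{\cA'}b_{\cU}$ of degree $m-1$. Those with $k\in\cU$ vanish when multiplied by $b_k$. Hence, it suffices to show that $a_{\cS}\beta_{\cA'}$ is available for all $\cA'\subset[s]$.

Let $\cE=\cS\cap[s]=\{e_1<\dots<e_n\}$ and $\cQ=\cS\setminus\{i\}$. For $\cI\subset[s]\setminus\cE$ and $\cV\subset[2:n]$, \eqref{outer} gives
\begin{equation}\label{key}
x_{\cQ,\cI,\cV}=\beta_{\cI}y_{\cS,\cV}+z,\qquad x_{\cQ,\cI\cup\{i\},\cV}=\beta_iz,
\end{equation}
where the interference is
\[
z=\beta_{\cI}\sum_{h\in[s]\setminus(\cS\cup\cI)}y_{\cQ\cup\{h\},\cV}.
\]
Since $z$ does not involve $\beta_i$, we have $\partial z=0$ and $\partial(\beta_iz)=z$. By (i) and \eqref{key}, both $\partial(\beta_{\cI}y_{\cS,\cV})$ and $z$ are available. If $k>s$, it follows from (ii) that $\beta_{\cI}y_{\cS,\cV}$ is available too.

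Let $\sigma=\sum_{h\in\cE}\beta_h$. For $\cA\subset\cE\setminus\{i\}$, put $f=a_{\cS}\beta_{\cI}\sigma\beta_{\cA}$. From $\sigma^2=0$ we get $\sigma\beta_{e_1}=\sigma(\beta_{e_2}+\dots+\beta_{e_n})$, so $f$ is a sum of terms $\beta_{\cI}y_{\cS,\cV}$ with $|\cV|=|\cA|$. Thus $\partial f=a_{\cS}\beta_{\cI\cup\cA}$ is available. This covers every $\cA'$ with $i\notin\cA'$.

It remains to consider $\cA'=\cI\cup\cA\cup\{i\}$. If $k>s$, then $f$ is available, and so is
\[
a_{\cS}\beta_{\cA'}=f+\sum_{h\in\cE\setminus(\cA\cup\{i\})}a_{\cS}\beta_{\cI\cup\cA\cup\{h\}}.
\]
If $k\leq s$, then $k=i$, and
\[
b_kb_{\cU}a_{\cS}\beta_{\cA'}=\sum_{u>s:\,d_u=i}b_kb_{\cU}b_u\,a_{\cS}\beta_{\cI\cup\cA}.
\]
Each term is either zero or computable, since $a_{\cS}\beta_{\cI\cup\cA}$ is available.
\end{proof}

\subsection{Achievable Rate}
Let $P_l(j)\triangleq\binom{N-j}{l-1}/\binom{N}{l}$. This is the probability that a uniformly chosen $l$-subset of $[N]$ has least element $j$. For $t\in[0:K]$, define
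\begin{equation}\label{cl}
c_l^{(s)}(t)\triangleq\sum_{j=1}^{s}P_l(j)\frac{\binom{K-j}{t}}{\binom{K}{t}},\qquad c_l\triangleq c_l^{(J)},
\end{equation}
and extend these functions to $[0,K]$ by linear interpolation.

\begin{Theorem}\label{th:rate}
The following rate is achievable with uncoded placement:
\begin{equation}\label{Ru}
R_u(M)\triangleq\min_{\substack{t_1,\dots,t_N\in[0,K]\\ \sum_lB_lt_l\leq KM}}\ \sum_{l=1}^NB_lc_l(t_l).
\end{equation}
\end{Theorem}
\begin{proof}
A codeword has $F_l/\binom{K}{t_l}$ bits. By Lemmas~\ref{count} and~\ref{decode}, level $l$ is delivered at rate $B_lc_l^{(s)}(t_l)\leq B_lc_l(t_l)$ when $t_l$ is an integer. Memory sharing gives the other values of $t_l$.
\end{proof}

Theorem~\ref{th:opt} below shows that $R_u(M)=R_u^*(M)$. The allocation that we now describe is therefore optimal among all uncoded placements, whatever delivery scheme they use.

\subsection{Allocation of Cache Capacity}
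For $t\in[0:K-1]$, let $g_l(t)\triangleq K(c_l(t)-c_l(t+1))$. This is the rate saved per unit of memory as $t_l$ goes from $t$ to $t+1$. Using $\binom{K-j}{t}/\binom{K}{t}=\binom{K-t}{j}/\binom{K}{j}$, we get
\begin{equation}\label{gain}
g_l(t)=\sum_{j=1}^{N}P_l(j)w_t(j),\qquad w_t(j)\triangleq j\frac{\binom{K-t-1}{j-1}}{\binom{K-1}{j-1}},
\end{equation}
where $w_t(j)\triangleq0$ for $j>K$. Hence $g_l(t)$ is nonincreasing in $t$, and $c_l$ is convex. For a price $\lambda>0$, let
\[
t_l(\lambda)\triangleq\big|\{t\in[0:K-1]:g_l(t)>\lambda\}\big|,
\]
and $M(\lambda)\triangleq\sum_lB_lt_l(\lambda)/K$. The cache fills up as $\lambda$ decreases. The numbers $t_l(\lambda)$ do not depend on the subfile sizes; an empty level simply takes no memory.

\begin{Theorem}\label{th:alloc}
The allocation $(t_l(\lambda))_l$ attains \eqref{Ru} at $M=M(\lambda)$, and $R_u$ is linear between consecutive values of $M(\lambda)$. Furthermore:
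\begin{itemize}
\item[(a)] $t_l(\lambda)$ is unimodal in $l$. If $\lambda<1$, it is nondecreasing in $l$, and $t_N(\lambda)=K$. If $\lambda\geq1$, then $t_N(\lambda)=0$.
\item[(b)] $t_l(\lambda)=K$ if and only if $\lambda<l/N$. Thus the levels are completed in the order $N,N-1,\dots,1$.
\item[(c)] For $K\geq N$, $t_l(\lambda)>0$ if and only if $\lambda<\frac{N+1}{l+1}$. Thus the levels enter the cache in the order $1,2,\dots,N$.
\item[(d)] Let $l^\circ$ maximize $g_l(0)$ over $l\in[N]$. If $K\to\infty$ and $N/K\to\infty$, then $Kl^\circ/N\to x^\circ=1.793\ldots$, the positive root of $e^x=1+x+x^2$.
\end{itemize}
\end{Theorem}
\begin{proof}
By convexity, $t_l(\lambda)$ minimizes $c_l(t)+\lambda t/K$ over $[0,K]$, which proves optimality at $M(\lambda)$. At a price where the allocation jumps, the allocations on both sides are minimizers, and so are their convex combinations. This proves linearity.

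(a) Fix $t$. The weight $w_t(j)$ is positive exactly for $j\leq K-t$. For $j<K-t$, the ratio
\[
\frac{w_t(j+1)}{w_t(j)}=\frac{j+1}{j}\cdot\frac{K-t-j}{K-j}
\]
decreases in $j$. Therefore the positive entries of the sequence $\omega_n=w_t(N-n)-\lambda$, $n\in[0:N-1]$, are consecutive. By \eqref{gain}, $\binom{N}{l}(g_l(t)-\lambda)$ is the coefficient of $\xi^{l-1}$ in $\sum_n\omega_n(1+\xi)^n$.

We now use a classical variation-diminishing argument. Horner's scheme computes these coefficients from $(\omega_n)$ by steps of the form $\omega_n\leftarrow\omega_n+\omega_{n+1}$. In such a step, entry $n$ can become positive only if entry $n+1$ is positive, and can cease to be positive only if entry $n+1$ is negative. The positive entries thus remain consecutive. Hence
\[
\{l:t_l(\lambda)>t\}=\{l:g_l(t)>\lambda\}
\]
is an interval for each $t$, which is unimodality. Since $g_N(t)=w_t(1)=1$, all these intervals contain $N$ if $\lambda<1$, and none does if $\lambda\geq1$.

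(b) By \eqref{gain}, $g_l(K-1)=P_l(1)=l/N$.

(c) Let $Y$ have distribution $P_l$, so that $\mathbb{E}[Y]=\frac{N+1}{l+1}$. By \eqref{gain}, $g_l(0)=\sum_{j\leq J}jP_l(j)$, which equals $\mathbb{E}[Y]$ when $K\geq N$.

(d) Put $x=Kl/N$. From $\mathbb{E}[Y]\leq N/l$ and $P_l(j)\leq l/N$, we get $g_l(0)/K\leq\min\{1/x,x\}$. Along a sequence on which $x$ has a finite positive limit $x_0$, we have, for every $\tau>0$,
\[
\Pr\{Y>\tau K\}=\prod_{h=0}^{\lfloor\tau K\rfloor-1}\Big(1-\frac{l}{N-h}\Big)\to e^{-x_0\tau}.
\]
Hence $g_l(0)/K\to\psi(x_0)$, where
\[
\psi(x)\triangleq\int_0^1\tau xe^{-x\tau}d\tau=\frac{1-(1+x)e^{-x}}{x}.
\]
Since $x^2\psi'(x)=(1+x+x^2)e^{-x}-1$, the unique maximizer of $\psi$ is $x^\circ$. The choice $l=\lfloor x^\circ N/K\rfloor$ attains the limit $\psi(x^\circ)>0$. It follows that $Kl^\circ/N$ has no limit point in $[0,\infty]$ other than $x^\circ$.
\end{proof}

\begin{Remark}
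Keeping the most-common-first rule under optimal delivery can cost an unbounded factor. Let $K=N=n^2>1$ and $MF=F_N=nF_1$, with the other levels empty. That rule stores only the $N$-subfile, after which $n^2F_1$ bits must be sent. The allocation $t_1=n$, $t_N=0$ needs $nF_1+\frac{n^2-n}{n+1}F_1<2nF_1$ bits. The ratio exceeds $\sqrt{N}/2$.
\end{Remark}

\section{Caching Schemes with Coded Placement}\label{s:coded}
We next give two schemes whose caches hold coded bits. Their optimality is proved in Section~\ref{s:lower}.

\subsection{Small Caches}\label{s:small}
Let $l_0\triangleq N-J+1$. Any $J$ distinct files contain $R_0F$ bits in total, where
\[
R_0\triangleq\sum_{l=1}^N\left[\binom{N}{l}-\binom{N-J}{l}\right]\frac{F_l}{F}.
\]
We apply the placement of \cite{CFL} to level $l_0$ alone. Each $l_0$-subfile is split into $K$ equal parts, and user $k$ stores the binary sum of the $k$th parts of all the $l_0$-subfiles. Thus $MF=F_{l_0}/K$.

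For delivery, choose a set $\cD$ of $J$ files that includes all the requests. For $i\in\cD$, the set $\cS_i=([N]\setminus\cD)\cup\{i\}$ has size $l_0$. If some $i\in\cD$ is not requested, then nobody needs $\oW_{\cS_i}$, and sending all the requested subfiles takes at most $R_0F-F_{l_0}\leq(R_0-JM)F$ bits.

Otherwise, the server sends in full every requested subfile other than the $\oW_{\cS_i}$. This includes all the other $l_0$-subfiles, since every $l_0$-subset meets $\cD$. For each $i\in\cD$, it fixes a user $k_i$ requesting file $i$. For each $k\neq k_i$, it sends the $k$th part of $\oW_{\cS_i}$ if $d_k\neq i$, and the sum of the $k$th and $k_i$th parts if $d_k=i$. User $k$ now knows every term of its cached sum except the $k$th part of $\oW_{\cS_{d_k}}$. It recovers this part, and then the rest of that subfile. One part is saved for each $i\in\cD$, so the rate is $R_0-JM$. By memory sharing,
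\begin{equation}\label{smallach}
R^*(M)\leq R_0-JM\quad\text{for }0\leq MF\leq F_{l_0}/K.
\end{equation}

\subsection{Two Users}\label{s:two}
Let $K=2$ and $N\geq2$, and put $q_l\triangleq l/N$ and $\rho_l\triangleq l/(N-1)$. For level $l$, the following pairs of memory and rate, in units of $B_l$, are achievable:
\begin{equation}\label{points}
\big(0,\,q_l+\rho_l(1-q_l)\big),\ \ \big(\tfrac12,\tfrac{q_l}{2}\big),\ \ (1,0),\ \ \big(\tfrac{1-q_l}{2},q_l\big).
\end{equation}
The first three come from Section~\ref{s:uncoded} with $t=0,1,2$. The last uses a maximum distance separable (MDS) code; compare the coded placements for two files in \cite{MAN} and for three files in \cite{HTLE}.

Split each $l$-subfile in half. User $k$ applies a systematic MDS code to the $\binom{N}{l}$ $k$th halves, and stores $\binom{N-1}{l}$ parity symbols. The server sends the first halves of the $l$-subfiles of $W_{d_2}$, and the second halves of those of $W_{d_1}$. User $1$ then holds $\binom{N-1}{l}+\binom{N-1}{l-1}=\binom{N}{l}$ symbols of its code, so it recovers all the first halves. It receives the second halves that it needs directly. User $2$ decodes in the same way.

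Let $R_2(M)$ be the least rate obtained by memory sharing among the pairs \eqref{points}, separately for each level. By linear programming duality,
\begin{equation}\label{R2}
R_2(M)=\max_{\lambda\geq0}\Big\{\sum_{l=1}^NB_l\phi_l(\lambda)-\lambda M\Big\},
\end{equation}
where
\begin{multline*}
\phi_l(\lambda)\triangleq\min\Big\{q_l+\rho_l(1-q_l),\ \frac{q_l+\lambda}{2},\\ \lambda,\ q_l+\frac{\lambda(1-q_l)}{2}\Big\}.
\end{multline*}

\section{Lower Bounds}\label{s:lower}
In this section, entropies are normalized by $F$, and the vanishing terms due to Fano's inequality are omitted. We use three standard facts.

First, if users $k_1,\dots,k_s$ request files $i_1,\dots,i_s$, then
\begin{equation}\label{chain}
R\geq\sum_{j=1}^sH(W_{i_j}|C_{j-1},Z_{k_j}),
\end{equation}
where $C_j=(W_{i_1},Z_{k_1},\dots,W_{i_j},Z_{k_j})$. This is \cite[Lemma 2]{YMA2}. It holds for correlated files too, since decodability gives $H(X|C_{j-1})\geq H(W_{i_j}|C_{j-1},Z_{k_j})+H(X|C_j)$.

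Second, if $Y,C,C'$ are disjoint collections of subfiles, then independence gives, for any $Z$,
\begin{equation}\label{mono}
I(Y;Z|C)\leq I(Y;Z|C,C').
\end{equation}

Third, let $Y'$ be a random subcollection of $Y$, chosen independently of the library, that contains each subfile with probability at most $p$. Averaging over this choice,
\begin{equation}\label{shearer}
\mathbb{E}\,I(Y';Z|C)\leq p\,I(Y;Z|C).
\end{equation}
This form of Shearer's inequality \cite{Shearer} follows by expanding both sides with the chain rule, and applying \eqref{mono} to each term.

\subsection{Uncoded Placement}
The next proof extends the converse of \cite{WTJC}, which builds on \cite{WTP,YMA}, to several levels.

\begin{Theorem}\label{th:opt}
For all $N$, $K$, $F_1,\dots,F_N$ and $M$, we have $R_u^*(M)=R_u(M)$.
\end{Theorem}
\begin{proof}
Apply \eqref{chain} to $J$ distinct files and $J$ distinct users, the two ordered lists being uniform and independent. Consider a bit of an $l$-subfile that is cached by exactly $t$ users. It is counted in the $j$th term if and only if $W_{i_j}$ is the first listed file containing it, and none of $k_1,\dots,k_j$ caches it. This has probability $P_l(j)\binom{K-j}{t}/\binom{K}{t}$, so the bit contributes $c_l(t)/F$ on average.

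Let $t_l$ be the mean of $t$ over the bits of level $l$. Convexity of $c_l$ gives $R\geq\sum_lB_lc_l(t_l)$, and the cache constraints give $\sum_lB_lt_l\leq KM$. Hence $R\geq R_u(M)$, and Theorem~\ref{th:rate} completes the proof.
\end{proof}

\begin{Remark}
Suppose that the demands are uniformly distributed, and the message length may depend on them. The optimal average rate under uncoded placement is then \eqref{Ru} with $c_l$ replaced by $\mathbb{E}[c_l^{(s)}]$. Achievability is as in Theorem~\ref{th:rate}. For the converse, apply the proof above to the $s$ requested files in random order, with one randomly chosen requester for each.
\end{Remark}

\subsection{Small Caches}
\begin{Theorem}\label{th:small}
For $0\leq MF\leq F_{l_0}/K$, we have $R^*(M)=R_0-JM$. If the caches are functions only of subfiles at levels other than $l_0$, then, for every $M$,
\[
R\geq R_0-(J-\eta)M,\qquad\eta\triangleq\binom{N}{J}^{-1}.
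\]
\end{Theorem}
\begin{proof}
Let users $1,\dots,J$ request the files of a uniformly chosen $J$-subset $\cD$. Write $W_{\cD}$ for these files, $Z=(Z_1,\dots,Z_J)$, and $Z'=(Z_1,\dots,Z_{J-1})$. Since $(X,Z)$ determines $W_{\cD}$, the cut-set bound $R+JM\geq R_0$ holds. Together with \eqref{smallach}, this proves the first claim.

Let $L$ consist of the subfiles at levels above $l_0$. Each belongs to at least two files in $\cD$, so $(X,Z')$ determines $L$. As in \eqref{chain},
\begin{align*}
R&\geq H(L|Z')+H(W_{\cD}|L,Z)\\
&=R_0-I(L;Z')-I(W_{\cD};Z|L).
\end{align*}
A subfile at a level below $l_0$ lies outside $W_{\cD}$ with probability at least $\eta$. If $Z$ does not depend on level $l_0$, then \eqref{shearer} gives $\mathbb{E}\,I(W_{\cD};Z|L)\leq(1-\eta)H(Z|L)$. Also, $I(L;Z')$ is at most $(J-1)M$, and at most $JM-H(Z|L)$. Weighting these two bounds by $\eta$ and $1-\eta$, we obtain $I(L;Z')+\mathbb{E}\,I(W_{\cD};Z|L)\leq(J-\eta)M$.
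\end{proof}

The range $MF\leq F_{l_0}/K$ can be very short. It does, however, identify the level that must be cached first whenever $F_{l_0}>0$.

\subsection{Two Users}
\begin{Theorem}\label{th:two}
For $K=2$, $N\geq2$, and all $F_1,\dots,F_N$ and $M$, we have $R^*(M)=R_2(M)$. In particular, coding across levels does not reduce the rate.
\end{Theorem}
\begin{proof}
Fix $\lambda\geq0$. By \eqref{R2}, it suffices to prove $R+\lambda M\geq\sum_lB_l\phi_l(\lambda)$. We will choose numbers $\theta_l\in[0,\rho_l]$ that depend on $\lambda$. Take a total order $\prec$ on the levels along which $\theta_l$ is nondecreasing. Let $L_l$ be the collection of $l$-subfiles, and $L_{\prec l}$ the subfiles of the preceding levels.

All information quantities below are averaged over a uniform ordered pair $(i,j)$ of distinct files and a uniform user $k\in\{1,2\}$. With $Z=(Z_1,Z_2)$, define
\begin{gather*}
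\mu_l=I(L_l;Z_k|L_{\prec l}),\qquad u_l=I(L_l;Z_k|W_i,L_{\prec l}),\\
v_l=I(L_l;Z|W_i,L_{\prec l}).
\end{gather*}
Then $\mu_l\leq B_l$ and $v_l\leq H(L_l|W_i)=(1-q_l)B_l$. By the chain rule,
\begin{equation}\label{budget}
I(W_i;Z_k)+\sum_lu_l=\sum_l\mu_l=H(Z_k)\leq M.
\end{equation}

An $l$-subfile outside $W_i$ belongs to $W_j$ with probability $\rho_l$. Expanding level by level, and using \eqref{mono} and \eqref{shearer}, we get $I(W_j;Z|W_i)\leq\sum_l\rho_lv_l$. Hence
\begin{align*}
H(W_j|W_i,Z)&\geq\sum_l\rho_l\big((1-q_l)B_l-v_l\big)\\
&\geq\sum_l\theta_l\big((1-q_l)B_l-v_l\big).
\end{align*}
For every $l$, we also have
\begin{align*}
\sum_{l'\succeq l}v_{l'}&=H(Z|W_i,L_{\prec l})\\
&\leq2H(Z_k|W_i,L_{\prec l})=2\sum_{l'\succeq l}u_{l'}.
\end{align*}
Since $\theta_l$ is nonnegative and nondecreasing along $\prec$, summation by parts gives $\sum_l\theta_lv_l\leq2\sum_l\theta_lu_l$. Substituting into $R\geq H(W_i|Z_k)+H(W_j|W_i,Z)$, which is \eqref{chain}, yields
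\begin{equation}\label{master}
R\geq\sum_lB_l\big(q_l+\theta_l(1-q_l)\big)-I(W_i;Z_k)-2\sum_l\theta_lu_l.
\end{equation}

We first take $\lambda\geq1$, and set $\theta_l=\min\{\rho_l,\lambda/2\}$. By \eqref{budget}, the two terms subtracted in \eqref{master} add up to at most $\lambda M$. Since $q_l+\theta_l(1-q_l)\geq\phi_l(\lambda)$, the claim follows.

We then take $\lambda<1$. Set $\theta_l=0$ if $q_l\geq\lambda$, and otherwise
\[
\theta_l=\min\Big\{\rho_l,\ \frac{\lambda-q_l}{2(1-q_l)}\Big\}<\frac12.
\]
Let $W_{i,l}$ denote the $l$-subfiles of $W_i$. By \eqref{mono} and \eqref{shearer},
\begin{align*}
u_l&\geq I(L_l;Z_k|W_{i,l},L_{\prec l})\\
&=\mu_l-I(W_{i,l};Z_k|L_{\prec l})\geq(1-q_l)\mu_l.
\end{align*}
By \eqref{budget}, the terms subtracted in \eqref{master} add up to $\sum_l(\mu_l-(1-2\theta_l)u_l)$, and $\lambda M\geq\lambda\sum_l\mu_l$. Therefore
\begin{multline*}
R+\lambda M\geq\sum_l\Big[B_l\big(q_l+\theta_l(1-q_l)\big)\\+\mu_l\big(\lambda-q_l-2\theta_l(1-q_l)\big)\Big].
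\end{multline*}
If $q_l\geq\lambda$, the $l$th bracket is at least $\lambda B_l$, because $\mu_l\leq B_l$. If $q_l<\lambda$, the coefficient of $\mu_l$ is nonnegative, and the bracket is at least $B_l\min\{q_l+\rho_l(1-q_l),(q_l+\lambda)/2\}$. In both cases it is at least $B_l\phi_l(\lambda)$.
\end{proof}

\begin{Remark}
For $(N-1)/2<l<N$, the pairs \eqref{points} save $2\rho_l$, then $1$, and then $q_l$ units of rate per unit of memory. For the other levels, the coded pair is redundant and no saving exceeds $1$. Two users should thus begin by storing parities of levels $N-1,N-2,\dots$, as long as $l>(N-1)/2$. Uncoded placement is optimal at every $M$ if and only if all these levels are empty.
\end{Remark}

\section{Numerical Results}\label{s:numerical}
Table~\ref{tab} lists the exact gains \eqref{gain} for $N=5$ and $K=6$. At prices $\lambda=2.5$, $1.45$, $1.02$ and $0.85$, the optimal allocations $(t_1,\dots,t_5)$ under uncoded placement are
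\[
(1,0,0,0,0),\ (1,1,1,0,0),\ (2,2,3,3,0),\ (2,3,4,5,6).
\]
The peak moves from the private subfiles to the most common ones as the cache grows.

\begin{table}[t]
\centering
\caption{Gains $g_l(t)$ for $N=5$ and $K=6$.}\label{tab}
\begin{tabular}{ccccccc}
\toprule
 & $t=0$ & $t=1$ & $t=2$ & $t=3$ & $t=4$ & $t=5$\\
\midrule
$l=1$ & 3.00 & 1.40 & 0.70 & 0.42 & 0.28 & 0.20\\
$l=2$ & 2.00 & 1.40 & 0.98 & 0.70 & 0.52 & 0.40\\
$l=3$ & 1.50 & 1.26 & 1.05 & 0.87 & 0.72 & 0.60\\
$l=4$ & 1.20 & 1.12 & 1.04 & 0.96 & 0.88 & 0.80\\
$l=5$ & 1.00 & 1.00 & 1.00 & 1.00 & 1.00 & 1.00\\
\bottomrule
\end{tabular}
\end{table}

If this library has only $3$-subfiles and $M=5/6$, then $t_3=3$, which is outside the optimal cases of \cite{WTJC,WTJC2}. Here $R_u^*(M)=73/120$, while the rate in \cite[Theorem 1]{YG}, including memory sharing, is $86/120$.

We also take the setting $N=K=10$, $M=1$ of \cite{YG}, with $F_1=F_{10}=F/2$. Storing the common subfile first leaves $t_1=1$, and gives rate $9/4$. The optimal uncoded placement has $t_1=2$ and $t_{10}=0$, and gives rate $11/6$, although every user needs the subfile that it leaves out.

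\section{Conclusions}
We have determined the optimal delivery rate under uncoded placement for correlated libraries whose subfile sizes depend only on the level of commonness. Under such placement, the more common levels are always completed earlier, but for $K\geq N$ they are started later. For arbitrary placement, we have found the optimal rate for two users, and for caches of at most $F_{l_0}/K$ bits. The optimal order for larger coded caches with three or more users remains open. We also do not know whether repeated requests remain free when subfiles of the same level have different sizes.

\end{document}
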